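\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{exm}[dfn]{Example}
\theoremstyle{definition}
\newtheorem{rem}[dfn]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Optimal Rates of Two-Step and Multi-Step Inertial Douglas--Rachford Algorithms for Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper determines how much constant inertia can accelerate the Douglas--Rachford method for subspaces. For two lines at angle $\psi$, we find the optimal two-step parameters in closed form. They lower the number of iterations per digit of accuracy from order $\psi^{-2}$ to order $\psi^{-2/3}$, and a third inertial term gains nothing. As the number of inertial terms grows, the optimal rate tends to an explicit ratio of elliptic integrals, so that order $\log(1/\psi)$ iterations per digit always remain necessary. For subspaces with principal angles in a given interval, we find the optimal number of iterations per digit, up to absolute constants, for every number of inertial terms. The results also apply to the proximal point and primal--dual hybrid gradient methods for bilinear saddle-point problems.
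\end{abstract}

\section{Introduction}\label{Sec:Intro}

Let $H$ be a real Hilbert space and let $T=J^A_\lambda:=(I+\lambda A)^{-1}$ be the resolvent of a maximal monotone operator $A:H\to2^H$. The $k$-step inertial proximal point algorithm looks for a solution of $\mathbf 0\in A(x)$ by iterating
\begin{equation}\label{method}
y_n=x_n+\sum_{j=1}^k\theta_j(x_{n-j+1}-x_{n-j}),\qquad x_{n+1}=T(y_n),
\end{equation}
from $x_{-k}=\dots=x_0$. The parameters $\theta_1,\dots,\theta_k$ are real constants. For $k=2$ we write $(\theta,\delta)=(\theta_1,\theta_2)$.\\

\noindent\textbf{Related works.}
The case $k=0$ is the proximal point algorithm \cite{Rock}, and the case $k=1$ was analysed in \cite{AA}. Iyiola and Shehu \cite{IS} treated $k=2$. They proved weak convergence and a sublinear rate when
\begin{equation}\label{region}
0\le\theta<\frac13,\qquad \frac{3\theta-1}{3+4\theta}<\delta\le0 .
\end{equation}
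Their reason for adding a second term is an example of Poon and Liang \cite{PL1,PL2}.

\begin{exm}\label{lines}
Two lines $U_1,U_2\subset\mathbb R^2$ meet at the origin at an angle $\psi\in(0,\pi/2)$. Their common point is computed by \eqref{method} with the Douglas--Rachford operator
\begin{equation}\label{DR}
T=\tfrac12\big(I+(2P_{U_1}-I)(2P_{U_2}-I)\big).
\end{equation}
\end{exm}

Without inertia the linear rate is $\cos\psi$ \cite{B1}, and relaxation does not improve it \cite{B2}. Poon and Liang showed that one positive inertial term slows the method down. They also observed numerically that two terms can speed it up, for instance with $(\theta,\delta)=(0.4,-0.2)$ \cite[Section 3.2]{PL1}.

More is known about multi-step methods for real spectra. Liang, Fadili and Peyr\'e \cite{LFP} reported a cube-root improvement of the local rate of two-step inertial forward--backward splitting. Root-type bounds for a single real eigenvalue appear in \cite{ASS}, and root optimization under one affine constraint is solved in \cite{BGMO}. For a real spectral interval, memory beyond one step does not help \cite{Sar}. Here the eigenvalues are not real while the parameters are, and the answers are different.

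Subspace problems can also be accelerated by other means, such as relaxing the individual projections \cite{B2,FG}, circumcentering \cite{BC} or adaptive extrapolation \cite{PL1,JSY}. These methods are not of the form \eqref{method}, and they can be faster than it.\\

\noindent\textbf{How large is the advantage of two-step inertia?}
We ask for the best parameters in Example \ref{lines}, for the size of the gain, and for the value of further inertial terms. To our knowledge these questions have not been answered, even for $k=2$.\\

\noindent\textbf{Our contribution.}
Let $\rho_k(\psi)$ be the best linear rate of \eqref{method} in Example \ref{lines}. Let $\rho_k(\alpha,\beta)$ be the best rate that one choice of parameters guarantees for all pairs of subspaces whose nonzero principal angles lie in $[\alpha,\beta]$.
\begin{itemize}
\item We prove that $\rho_0(\psi)=\rho_1(\psi)=\cos\psi$ and
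\[
\rho_2(\psi)=\rho_3(\psi)=\frac1{\sqrt{1+b^2}},\qquad\text{where}\quad \frac{2b^3}{1+3b^2}=\tan\psi .
\]
The optimal parameters are unique and satisfy $\theta=-2\delta$ (Theorem \ref{thm1}).
\item We compute $\lim_{k\to\infty}\rho_k(\psi)$ exactly. Its distance from $1$ is asymptotic to $\pi/\log(1/\psi)$ as $\psi\to0$ (Theorem \ref{thm2}).
\item We determine $1-\rho_k(\alpha,\beta)$ up to absolute constants, uniformly in $k$, $\alpha$ and $\beta$ (Theorem \ref{thm3}). In particular, for $k=0,1,2,3,4,5,\dots$ the number of iterations per digit in Example \ref{lines} has the order
\[
\psi^{-2},\ \psi^{-2},\ \psi^{-2/3},\ \psi^{-2/3},\ \psi^{-2/5},\ \psi^{-2/5},\ \dots
\]
\end{itemize}
We borrow two general ideas. The description of a stationary $k$-step method through the values omitted by an analytic function is classical \cite{NV}. The use of the hyperbolic metric for such extremal problems comes from robust control \cite{KT}; see also \cite{BE}.\\

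\noindent\textbf{Outline.}
Section \ref{Sec:Prelims} collects tools from function theory. The three theorems are proved in Section \ref{Sec:main} and applied in Section \ref{Sec:App}. Section \ref{Sec:Num} tabulates some optimal rates, and Section \ref{Sec:Con} concludes.

\section{Preliminaries}\label{Sec:Prelims}

From now on $H$ is finite-dimensional. We write $a\lesssim b$ if $a\le Cb$ with an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The open unit disc is $\mathbb D$. The hyperbolic distance in a simply connected domain $D\subsetneq\mathbb C$ is $\dist_D$, with density $2/(1-|\zeta|^2)$ in $\mathbb D$. It is conformally invariant and does not increase when $D$ is enlarged.

\begin{dfn}\label{angles}
A linear map $T:H\to H$ is of rotation type if it is diagonalizable over $\mathbb C$ and each eigenvalue has the form $e^{\pm i\psi}\cos\psi$ with $\psi\in[0,\pi/2]$. The nonzero values of $\psi$ that occur are the angles of $T$.
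\end{dfn}

The average of $I$ and an orthogonal map is of rotation type. This includes \eqref{DR} for any two subspaces. Its angles in $(0,\pi/2)$ are the principal angles of the subspaces in that interval \cite{B1,B2}.

Let $\mathbf K(m):=\int_0^{\pi/2}(1-m\sin^2t)^{-1/2}\,dt$ for $m\in\mathbb C\setminus[1,\infty)$. We use the following classical facts.

\begin{lem}[see \cite{BB}]\label{modular}
The elliptic modular function $\varkappa$ is a covering map from the upper half-plane onto $\mathbb C\setminus\{0,1\}$. For $m\notin(-\infty,0]\cup[1,\infty)$, the point $i\mathbf K(1-m)/\mathbf K(m)$ lies in the upper half-plane and $\varkappa$ maps it to $m$. The function $y(x)=\mathbf K((1-x)/2)$ satisfies $((1-x^2)y')'=y/4$.
\end{lem}

\begin{lem}[Landau's theorem, see \cite{Hem}]\label{landau}
If $F$ is holomorphic in $\mathbb D$ and omits $0$ and $1$, then
\[
(1-|\zeta|^2)|F'(\zeta)|\le2|F(\zeta)|\big(\big|\log|F(\zeta)|\big|+5\big).
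\]
\end{lem}

We need a growth bound for functions that omit two segments.

\begin{lem}\label{slit}
Let $0<a\le1$. Suppose that $f$ is holomorphic in a simply connected domain $D\subsetneq\mathbb C$ and omits the segments $\pm i[a,1]$. If $f(u_0)=0$ and $|f(u_1)|\ge1$, then
\[
1+\log|f(u_1)|\lesssim a\,(e^{\Delta}-1),\qquad \Delta:=\dist_D(u_0,u_1).
\]
\end{lem}

\begin{proof}
We may assume that $D=\mathbb D$ and $u_0=0$. Put $\Theta:=5+\log(2+|f|)$ and apply Lemma \ref{landau} to $F=(1+if)/2$. Since $|F|\le(2+|f|)/2$ and $t(|\log t|+5)$ is increasing, we get
\[
(1-|\zeta|^2)|f'|\le2(2+|f|)\Theta .
\]
Thus $\log\Theta$ is $1$-Lipschitz for $\dist_{\mathbb D}$. In particular $\Delta\gtrsim1$, so it suffices to prove $\Theta(u_1)\lesssim ae^\Delta$.

Let $r\le|u_1|$ be the least modulus of a point where $|f|=1$. We claim that $1-r\lesssim a$, and for this we may assume $a<1/2$. On $|\zeta|<r$, the function $f$ takes values in $\mathbb C\setminus\pm i[a,\infty)$. This is the conformal image of $\mathbb D$ under $\xi\mapsto2a\xi/(1-\xi^2)$, so the Schwarz lemma gives $|f(r\xi)|\le a/(1-|\xi|)$. Hence $|f|\le1/2$ on the circle of radius $(1-2a)r$. By the Lipschitz property,
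\[
\log\frac{5+\log3}{5+\log(5/2)}\le\int_{(1-2a)r}^r\frac{2\,dt}{1-t^2}\le\frac{4a}{1-r},
\]
which proves the claim. Finally, comparing $u_1$ with $ru_1/|u_1|$ gives
\[
\Theta(u_1)\le(5+\log3)\,\frac{1-r}{1+r}\,e^\Delta\lesssim ae^\Delta. \qedhere
\]
\end{proof}

\begin{lem}\label{fejer}
For an integer $\ell\ge1$ let $W_\ell(z):=\frac1{\ell(\ell+1)}\sum_{j=1}^\ell(1-z^j)$. If $|z|\le1$ and $u=1-z$, then
\[
|W_\ell(z)|\le\frac{|u|}2,\qquad \Re W_\ell(z)\ge\frac1{288}\min\Big\{\ell|u|^2,\frac1\ell\Big\}.
\]
\end{lem}

\begin{proof}
The first bound follows from $|1-z^j|\le j|u|$. For the second, write $\ell W_\ell=1-V$ with $V=\frac1{\ell+1}\sum_{j=0}^\ell z^j$. Since $|V|\le1$, we have $\Re(1-V)\ge|1-V|^2/2$. If $\ell|u|\ge5/2$, then $|V|\le2/(\ell|u|)\le4/5$, so $|1-V|\ge1/5$. Otherwise,
\[
|1-V|=\frac{|u|}{\ell+1}\Big|\sum_{j=0}^\ell(\ell-j)z^j\Big|
\ge\ell|u|\Big(\frac12-\frac{(\ell-1)|u|}6\Big)\ge\frac{\ell|u|}{12}. \qedhere
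\]
\end{proof}

\section{Main Results}\label{Sec:main}

\subsection{Motivation from an Extremal Problem for Polynomials}

We encode the parameters of \eqref{method} in the polynomial
\[
p(z)=\sum_jp_jz^j:=(1-z)\Big(1-\sum_{j=1}^k\theta_jz^j\Big).
\]
These polynomials form the set $\mathcal P_k$ of real polynomials of degree at most $k+1$ with $p(0)=1$ and $p(1)=0$. Put $\rho(p,\pi/2):=0$ and
\[
\rho(p,\psi):=\max\{1/|z|:\ p(z)=\pm i\tan\psi\},\qquad0<\psi<\pi/2 .
\]
The two signs give conjugate solutions, so either one may be used.

\begin{lem}\label{rate}
Let $T$ be of rotation type, $T\neq I$, and let $x^*$ be the spectral component of $x_0$ for the eigenvalue $1$. Then \eqref{method} satisfies
\[
\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\le\max\{\rho(p,\psi):\psi\text{ is an angle of }T\},
\]
with equality for all $x_0$ outside a proper subspace.
\end{lem}

\begin{proof}
Work in a basis of eigenvectors. Coordinates with eigenvalue $1$ are constant, and those with eigenvalue $0$ vanish for $n\ge1$. Every other eigenvalue is $(1+i\omega)^{-1}$ with $\omega=\pm\tan\psi$. The corresponding coordinate $\xi_n$ obeys $\sum_jp_j\xi_{n-j}+i\omega\xi_n=0$ for $n\ge1$. Therefore
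\[
\sum_{n\ge0}\xi_nz^n=\frac{\xi_0}{1-z}\Big(1-\frac{i\omega z}{p(z)+i\omega}\Big).
\]
The singularity at $z=1$ is removable. If $\xi_0\ne0$, the poles are exactly the zeros of $p+i\omega$, and the Cauchy--Hadamard formula applies.
\end{proof}

The optimal rates of Section \ref{Sec:Intro} are thus
\[
\rho_k(\alpha,\beta)=\inf_{p\in\mathcal P_k}\ \sup_{\alpha\le\psi\le\beta}\rho(p,\psi),\qquad\rho_k(\psi)=\rho_k(\psi,\psi).
\]
The choice $p=1-z$ shows that $\rho_k(\alpha,\beta)\le\cos\alpha<1$. The next lemma records the restrictions that real parameters impose on the roots.

\begin{lem}\label{roots}
Let $p\in\mathcal P_k$, $N=k+1$, $0<\psi<\pi/2$ and $\rho=\rho(p,\psi)<1$. Write
\begin{equation}\label{E}
E(u):=1+i\cot\psi\;p(1-u)=\prod_{j=1}^N(1+w_ju),
\end{equation}
where some $w_j$ may be zero. Then:
\begin{itemize}
\item[(i)] $|w_j|\le\rho|1+w_j|$ and $\Re w_j\ge-1/2$ for all $j$;
\item[(ii)] $\sum_j\Re w_j=0$ and $(\rho^{-2}-1)\sum_j|w_j|^2\le N$;
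\item[(iii)] $\sum_j\Arg(1+w_j)=\pi/2-\psi$, and at most $(N+1)/2$ of these arguments are positive;
\item[(iv)] if $N$ is even, then $\min_j|w_j|\le N$.
\end{itemize}
\end{lem}

\begin{proof}
If $w_j\ne0$, then $z=(1+w_j)/w_j$ solves $p(z)=i\tan\psi$. Hence $|w_j|\le\rho|1+w_j|$, that is,
\[
(\rho^{-2}-1)|w_j|^2\le1+2\Re w_j .
\]
This proves (i). All coefficients of $E-1$ are purely imaginary. In particular $\sum\Re w_j=0$, and summing the last inequality gives (ii).

For real $u$ we have $\Re E(u)=1$. So no nonzero $w_j$ is real, and the continuous function $\sum_j\Arg(1+w_ju)$, which vanishes at $u=0$, stays in $(-\pi/2,\pi/2)$. At $u=1$ it equals $\Arg(1+i\cot\psi)=\pi/2-\psi$. As $u$ runs through $\mathbb R$, each $w_j$ in the upper half-plane changes this sum by $\pi$, and each $w_j$ in the lower half-plane changes it by $-\pi$. The two counts therefore differ by at most one, which proves (iii).

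By (i) and (ii), $\sum|\Re w_j|\le N$. Suppose that all $|w_j|>N$. Then $w_j=\pm i|w_j|e^{i\eta_j}$ with $|\eta_j|\le\frac\pi2|\Re w_j|/|w_j|$, so $\sum|\eta_j|<\pi/2$. For even $N$ it follows that $\prod w_j$ has nonzero real part. But this product is a coefficient of $E-1$. This proves (iv).
\end{proof}

\subsection{Proposed Method}

The function $\Psi(b):=2\arctan b-\arctan2b$ is an increasing bijection from $(0,\infty)$ onto $(0,\pi/2)$, and $\tan\Psi(b)=2b^3/(1+3b^2)$.

\begin{algorithm}[H]
\caption{(Optimally Tuned 2-Step Inertial Method)}\label{alg1}
\begin{algorithmic}[1]
\State Given $\psi\in(0,\pi/2)$, find $b>0$ with $2b^3=(1+3b^2)\tan\psi$ and put
\[
\theta=\frac2{1+3b^2},\qquad\delta=-\frac1{1+3b^2}.
\]
\State Starting from $x_{-2}=x_{-1}=x_0$, compute for $n=0,1,2,\dots$
\[
x_{n+1}=T\big(x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2})\big).
\]
\end{algorithmic}
\end{algorithm}

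\begin{rem}
The polynomial of Algorithm \ref{alg1} is given by $p(1-u)=(u^3+3b^2u)/(1+3b^2)$. The cubic $3b^2y-y^3$ takes each value in $(0,2b^3]$ at three nonzero real points, counted with multiplicity. So for $0<\psi'\le\psi$, all solutions of $p(z)=i\tan\psi'$ have the form $1-iy$ with real $y\neq0$, and $\rho(p,\psi')<1$. An upper bound on the angles of $T$ is therefore enough for convergence.
\end{rem}

\subsection{Convergence Analysis}

We first show that Algorithm \ref{alg1} is optimal, even among three-step methods.

\begin{thm}\label{thm1}
Let $0<\psi<\pi/2$ and $b=\Psi^{-1}(\psi)$. Then
\[
\rho_0(\psi)=\rho_1(\psi)=\cos\psi,\qquad\rho_2(\psi)=\rho_3(\psi)=\frac1{\sqrt{1+b^2}} .
\]
For $k=2$ and $k=3$, the only optimal parameters are those of Algorithm \ref{alg1}, with $\theta_3=0$. Moreover, $1-\rho_2(\psi)\sim\frac12(\psi/2)^{2/3}$ as $\psi\to0$.
\end{thm}

\begin{proof}
We have $u^3+3b^2u-2ib^3=(u-ib)^2(u+2ib)$. For Algorithm \ref{alg1}, the solutions of $p(z)=i\tan\psi$ are thus $1-ib$ and $1+2ib$. Its rate is $(1+b^2)^{-1/2}$, which is less than $\cos\psi$ because $\tan\psi<b$.

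Now let $k\le3$ and $p\in\mathcal P_k$ with $\rho=\rho(p,\psi)<1$. In the notation of Lemma \ref{roots}, put $\phi_j=\Arg(1+w_j)$. By (i), the point $1/(1+w_j)$ is within distance $\rho$ of $1$, so
\begin{equation}\label{tangent}
|\phi_j|\le\arcsin\rho .
\end{equation}
If only one $\phi_j$ is positive, then (iii) gives $\pi/2-\psi\le\arcsin\rho$, that is, $\rho\ge\cos\psi$. By (iii) this is always the case for $k\le1$, which proves the first assertion.

By (iii) again, the only other case is $\phi_1,\phi_2>0$ and $\phi_j\le0$ for $j\ge3$. Put $\chi=-\sum_{j\ge3}\phi_j$, $c_1=\cot\phi_1$ and $c_2=\cot\phi_2$. We claim that
\begin{equation}\label{chi}
\chi\ge\frac\pi2-\arctan(c_1+c_2).
\end{equation}
We may assume $\chi<\pi/2$, and then $\cos\chi\le\prod_{j\ge3}\cos\phi_j$. The numbers $1+\Re w_j$ are positive with mean $1$, so their product is at most $1$. Since $|E(1)|=1/\sin\psi$,
\begin{equation}\label{amgm}
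\cos\phi_1\cos\phi_2\cos\chi\le\prod_j\cos\phi_j=\frac{\prod_j(1+\Re w_j)}{|E(1)|}\le\sin\psi .
\end{equation}
By (iii), $\sin\psi=\cos(\phi_1+\phi_2-\chi)$. Expanding this cosine in \eqref{amgm}, we obtain
\[
\sin\phi_1\sin\phi_2\cos\chi\le\sin(\phi_1+\phi_2)\sin\chi .
\]
This says $(c_1+c_2)\tan\chi\ge1$, which is \eqref{chi}. Consequently,
\[
\Psi(b)=\frac\pi2-\phi_1-\phi_2+\chi\ge\arctan c_1+\arctan c_2-\arctan(c_1+c_2).
\]
The right side is strictly increasing in each of $c_1,c_2>0$, and \eqref{tangent} gives $c_1,c_2\ge\sqrt{\rho^{-2}-1}$. Hence $\Psi(b)\ge\Psi(\sqrt{\rho^{-2}-1})$, that is, $\rho\ge(1+b^2)^{-1/2}$.

Equality forces $c_1=c_2=b$ and equality in \eqref{chi}, and hence equality throughout \eqref{amgm}. Then all $\Re w_j$ vanish and exactly one $\phi_j$ is negative. The nonzero $w_j$ are therefore $i/b$, $i/b$ and $-i/(2b)$, which determines $p$. The last assertion follows from $b\sim(\psi/2)^{1/3}$.
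\end{proof}

\begin{rem}
(a) The pair $(0.4,-0.2)$ tried in \cite{PL1} lies on the line $\theta=-2\delta$. It is optimal exactly when $b=2/\sqrt3$, that is, for $\psi\approx31.6^\circ$.

(b) The gain is bounded in the region \eqref{region}. Indeed, let $e_1,e_2$ be the coefficients of $u,u^2$ in \eqref{E}. Both are imaginary and $\sum w_j^2=e_1^2-2e_2$, so
\[
\sum|w_j|^2\ge|e_1|^2=(1-\theta-\delta)^2\cot^2\psi\ge\tfrac49\cot^2\psi .
\]
Lemma \ref{roots}(ii) gives $\rho^{-2}\le1+\frac{27}4\tan^2\psi\le(\cos\psi)^{-27/2}$. Such parameters save at most a factor $27/4$ in iterations, whereas Algorithm \ref{alg1} saves a factor of order $\psi^{-4/3}$.
\end{rem}

For a single real eigenvalue $\mu\in(0,1)$, real parameters can place all $k+1$ characteristic roots at $1-(1-\mu)^{1/(k+1)}$ (compare \cite{ASS,LFP}), so the optimal rate tends to $0$ as $k\to\infty$. In Example \ref{lines} there is a barrier instead.

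\begin{thm}\label{thm2}
Let $0<\psi<\pi/2$, $K_c=\mathbf K(\cos^2\frac\psi2)$ and $K_s=\mathbf K(\sin^2\frac\psi2)$. Then
\[
\rho_\infty(\psi):=\lim_{k\to\infty}\rho_k(\psi)=\inf_k\rho_k(\psi)=\frac{K_c-K_s}{K_c+K_s}.
\]
In particular, $1-\rho_\infty(\psi)\sim\pi/\log(1/\psi)$ as $\psi\to0$.
\end{thm}

\begin{proof}
By Lemma \ref{modular},
\[
\Pi(\zeta):=i-2i\,\varkappa\Big(i\,\frac{1-i\zeta}{1+i\zeta}\Big)
\]
is a covering map from $\mathbb D$ onto $\mathbb C\setminus\{\pm i\}$. For real $x$ put $m=(1+ix)/2$ and $h(x):=\Im\mathbf K(m)/\Re\mathbf K(m)$. Since $1-m=\bar m$, the same lemma gives $|h(x)|<1$ and $\Pi(h(x))=x$. The function $h$ is continuous and $h(0)=0$. As $\Pi$ is real on the interval $h(\mathbb R)$, its Taylor coefficients are real.

We compute $r:=h(\cot\psi)$. With $y$ as in Lemma \ref{modular}, substitution shows that the three functions $y(-i\cot\psi)$ and $\sqrt{\sin\psi}\,y(\pm\cos\psi)$ solve $Y''+Y/(4\sin^2\psi)=0$. Comparing values and derivatives at $\psi=\pi/2$, we find
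\[
y(-i\cot\psi)=\frac{\sqrt{\sin\psi}}2\Big[(1-i)\,y(\cos\psi)+(1+i)\,y(-\cos\psi)\Big].
\]
Here $y(\cos\psi)=K_s$ and $y(-\cos\psi)=K_c$. Thus $r=(K_c-K_s)/(K_c+K_s)\in(0,1)$.

Let $p\in\mathcal P_k$ and $\rho=\rho(p,\psi)<1$. On the disc $|z|<1/\rho$, the function $p\cot\psi$ omits $\pm i$. It therefore equals $\Pi\circ f$, where $f$ is holomorphic with values in $\mathbb D$ and $f(1)=0$. By uniqueness of path lifting, $f(z)=h(p(z)\cot\psi)$ on $[0,1]$, so $f(0)=r$. The Schwarz--Pick lemma gives $r\le\rho$.

Conversely, the function
\[
\varphi(z):=\tan\psi\;\Pi\Big(\frac{r(1-z)}{1-r^2z}\Big),\qquad|z|<1/r,
\]
has real coefficients, omits $\pm i\tan\psi$, and satisfies $\varphi(0)=1$ and $\varphi(1)=0$. Multiply the Taylor polynomial of degree $k$ of $\varphi(z)/(1-z)$ by $1-z$. This gives elements of $\mathcal P_k$ that converge to $\varphi$ uniformly on $|z|\le R$, for each $R<1/r$. For large $k$ they omit $\pm i\tan\psi$ on that disc, so $\rho_k(\psi)\le1/R$.

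The asymptotic formula follows from $K_s\to\pi/2$ and $K_c\sim\log(1/\psi)$.
\end{proof}

We now turn to arbitrary $k$ and to intervals of angles. Two families of methods are needed. The first is built from the Chebyshev polynomials $\mathsf T_m$ and serves for short memory.

\begin{lem}\label{short}
There is an absolute constant $\eta\in(0,1)$ with the following property. For every odd $d\ge3$ and every $M\ge1$, there is a real polynomial $f$ of degree $d$ with $f(1)=0$ and $\frac14M^{d-1}\le f(0)\le M^{d-1}$, such that
\[
0<\nu\le\frac{\eta^2}{dM},\quad f(z)=\pm i\nu\quad\Longrightarrow\quad|z|>e^{d\nu^2/8}.
\]
\end{lem}

\begin{proof}
Let $d=2m+1$, $B=dM$ and $\varepsilon=\eta d/B^2$. The constants in $O(\cdot)$ below are absolute, and $\eta$ is taken small in terms of them. With $z=e^{-2s}$, define
\[
Q(s):=\mathsf T_m\big(1+2M^2\sinh^2(s+\varepsilon)\big),\qquad f(z):=e^{-ds}\,Q(s)\sinh s .
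\]
Equivalently,
\[
f(z)=\frac{1-z}2\,z^m\,\mathsf T_m\Big(1+\frac{M^2(e^\varepsilon-e^{-\varepsilon}z)^2}{2z}\Big).
\]
So $f$ is a real polynomial of degree $d$, and $f(0)=\frac14(Me^\varepsilon)^{d-1}$ is in the stated range because $d\varepsilon\le\eta$. The zeros of $\mathsf T_m$ lie in $(-1,1)$, $\mathsf T_m(1)=1$ and $\mathsf T_m'(1)=m^2$. Hence
\begin{equation}\label{prod}
Q(s)=\prod_{j=1}^m\big(1+a_j\sinh^2(s+\varepsilon)\big),\qquad a_j>1,\qquad\sum_ja_j=2m^2M^2\le B^2 .
\end{equation}
In particular, all zeros of $Q$ lie on the line $\Re s=-\varepsilon$.

Put $\gamma=d\nu^2/16\le\varepsilon/2$. We must show that every solution of $f=i\nu$ has $\Re s<-\gamma$. As $\nu\to0$, all but one of the $d$ solutions $z$ tend to the circle $|z|=e^{2\varepsilon}$, and the remaining one tends to $z=1$. By \eqref{prod}, $Q(0)=1+O(\eta)$ and $d':=d-Q'(0)/Q(0)=d(1+O(\eta))$. From $f=Q(0)(s-d's^2+\cdots)$, the remaining solution has
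\[
\Re s=-d'\nu^2/Q(0)^2+o(\nu^2).
\]
The assertion thus holds for small $\nu$. By continuity of the roots in $\nu$, it remains to exclude a solution of
\begin{equation}\label{cross}
Q(s)=\pm i\nu\,\frac{e^{ds}}{\sinh s},\qquad s=-\gamma+it,\quad0\le t\le\frac\pi2,
\end{equation}
for $0<\nu\le\eta^2/B$. Write $s+\varepsilon=\sigma+it$, so that $\varepsilon/2\le\sigma\le\varepsilon$.

\emph{Case 1: $|\sinh s|\ge2\nu$.} Then $|Q(s)|\le1/2$. Choose $\xi$ with $\Re\xi\ge0$ and $\sinh\xi=\pm M\sinh(\sigma+it)$, so that $Q(s)=\cosh2m\xi$. The point $\sinh\xi$ lies on two ellipses centred at $0$. One has horizontal and vertical semi-axes $\sinh\Re\xi$ and $\cosh\Re\xi$, and the other has $M\sinh\sigma$ and $M\cosh\sigma$. If $\sinh\Re\xi<M\sinh\sigma$, the first would lie strictly inside the second, because $M\ge1$. Hence $\sinh\Re\xi\ge M\sigma$. Since $M\sigma\le1$, we get $\Re\xi\ge M\sigma/2$.

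Write $2m\xi=x+iy$. Then $x\ge mM\sigma\ge\eta d/(6B)$ and $|\cos y|\le|Q(s)|\le1/2$, so
\[
|\Im Q(s)|=\sinh x\,|\sin y|\ge\frac{\eta d}{12B}.
\]
On the other hand,
\[
\frac{e^{ds}}{\sinh s}=\coth s+1+2\sum_{j=1}^me^{2js},\qquad
|\Re\coth s|=\frac{\sinh\gamma\cosh\gamma}{|\sinh s|^2}\le\frac{2\gamma}{4\nu^2}\le d .
\]
So \eqref{cross} gives $|\Im Q(s)|\le2d\nu\le2\eta^2d/B$. This is a contradiction if $\eta<1/24$.

\emph{Case 2: $|\sinh s|<2\nu$.} Since $|\sinh s|^2=\sinh^2\gamma+\sin^2t$, we have $t\le\pi\nu$, and so $B|\sigma+it|=O(\eta)$. Also $\Im\sinh^2(\sigma+it)=\frac12\sinh2\sigma\sin2t=O(\varepsilon t)$. By \eqref{prod},
\[
|Q(s)|=1+O(\eta),\qquad\Arg Q(s)=O(B^2\varepsilon t)=O(\eta\,td).
\]
Taking moduli in \eqref{cross} gives $|\sinh s|=\nu(1+O(\eta))$. As $\gamma=O(\eta\nu)$, it follows that $t\ge\nu/2$. Therefore
\[
0\le\Arg\sinh s-\frac\pi2=\arctan\frac{\tanh\gamma}{\tan t}\le\frac\gamma t\le\frac{td}4 .
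\]
The factor $e^{-ds}$ has argument $-td$. Thus $f$ has an argument between $\pi/2-2td$ and $\pi/2-td/2$, where $0<td\le\pi\eta^2$. So $f$ is not purely imaginary, again a contradiction.
\end{proof}

The second family serves for long memory.

\begin{lem}\label{long}
Let $c=10^{-5}$ and $f(z)=(W_\ell(z)+W_q(z))(2-z)^m$, with integers $q\ge\ell$ and $m$. Assume that either
\begin{itemize}
\item[(a)] $m=0$, $\ell=1$ and $\nu>0$, or
\item[(b)] $m\ge1$, $\ell=576m$ and $0<\nu\le c/\ell$.
\end{itemize}
Then $f(z)=\pm i\nu$ implies $|z|>1+c\min\{q\nu^2,1/q\}$.
\end{lem}

\begin{proof}
Put $G=W_\ell+W_q$ and $\gamma=c\min\{q\nu^2,1/q\}$, and note that $\gamma\le c\nu$. Suppose that $f(z)=\pm i\nu$ with $|z|\le1+\gamma$. Let $z'=z/(1+\gamma)$ and $u=1-z'$. Then $|z'|\le1$ and $|z-z'|\le\gamma$. On the disc of radius $1+\gamma$ we have $|G'|\le(1+\gamma)^q\le2$. We claim that
\begin{equation}\label{three}
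|f(z)-f(z')|\le5\gamma,\qquad|f(z')|\le2|u|,\qquad\Re f(z')\ge\Re W_q(z').
\end{equation}
In case (a) we have $f=G$, and \eqref{three} follows from $|G'|\le2$ and Lemma \ref{fejer}.

In case (b), $|2-z|^m\ge(1-\gamma)^m\ge1/2$. So $|G(z)|\le2\nu$ and $|G(z')|\le4\nu<1/(288\ell)$. By Lemma \ref{fejer}, this forces $|u|<1/\ell$. The segment from $z'$ to $z$ is therefore within distance $2/\ell$ of $1$. On it, $|G|\le4/\ell$ and $|f'|\le e^{2m/\ell}(2+4m/\ell)\le5$. This gives the first inequality in \eqref{three}. Next, $|G(z')|\le|u|$ and $|(1+u)^m-1|\le2m|u|\le1$. This gives the second inequality, and also
\[
\Re f(z')\ge\Re W_q(z')+\frac{\ell|u|^2}{288}-2m|u|^2=\Re W_q(z').
\]

From \eqref{three} we get $2|u|\ge\nu-5\gamma\ge\nu/2$. Since $\Re f(z)=0$, Lemma \ref{fejer} now yields
\[
5\gamma\ge\Re f(z')\ge\frac1{288\cdot16}\min\{q\nu^2,1/q\},
\]
which contradicts the choice of $c$.
\end{proof}

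\begin{thm}\label{thm3}
Let $k\ge0$ and $0<\alpha\le\beta\le\pi/2$. Put
\[
d=2\lfloor k/2\rfloor+1,\qquad X=\frac\beta\alpha\,d\,\Big[\Big(\frac5\beta\Big)^{1/d}-1\Big].
\]
Then, with constants independent of $k$, $\alpha$ and $\beta$,
\begin{equation}\label{law}
\frac1{1-\rho_k(\alpha,\beta)}\asymp X+\frac{X^2}d .
\end{equation}
\end{thm}

\begin{proof}
Let $L=\log(5/\beta)>1$ and $\Lambda=d(e^{L/d}-1)$, so that $X=\Lambda\beta/\alpha\ge1$. We always have $L\le\Lambda\le\min\{e^L,de^{L/d}\}$. Moreover, $\Lambda\asymp L$ if $L\lesssim d$, and $\Lambda\asymp de^{L/d}$ if $d\lesssim L$.

\medskip\noindent\emph{Lower bound in \eqref{law}.}
If $\alpha>\pi/4$, then $X\asymp1$ and there is nothing to prove. If $\alpha\le\pi/4<\beta$, replacing $\beta$ by $\pi/4$ does not increase $\rho_k$ and changes $X$ by a bounded factor. So assume $\beta\le\pi/4$.

Let $p\in\mathcal P_k$ with $\rho:=\sup_{\alpha\le\psi\le\beta}\rho(p,\psi)<1$. Put
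\[
f(u)=p(1-u)\cot\beta,\qquad a=\frac{\tan\alpha}{\tan\beta}\asymp\frac\alpha\beta .
\]
Then $f(0)=0$, $f(1)=\cot\beta\ge1$ and $1+\log f(1)\asymp L$. The function $f$ omits $\pm i[a,1]$ on the disc $|1-u|<1/\rho$. In that disc, the hyperbolic distance from $0$ to $1$ is $\log\frac{1+\rho}{1-\rho}$. By Lemma \ref{slit},
\begin{equation}\label{first}
\frac1{1-\rho}\gtrsim\frac\beta\alpha L .
\end{equation}

Let $r_0>0$ be the least modulus of a point $u$ with $f(u)\in\pm i[a,1]$, and let $r=\min\{r_0,1\}$. For some $\psi\in[\alpha,\beta]$, one of the numbers $w_j$ in \eqref{E} has modulus $1/r_0$. Lemma \ref{roots}(ii) gives $1-\rho\le\rho^{-2}-1\le(k+1)r_0^2$. Hence
\begin{equation}\label{second}
1-\rho\le2dr^2 .
\end{equation}

We next show that $1/r\gtrsim X$. The function $f$ omits $\pm i[a,1]$ on the simply connected domain $D=\{|u|<r\}\cup\{|1-u|<1\}$. For $0<u\le r/2$, the first disc gives $\dist_D(0,u)\le\log\frac{r+u}{r-u}$. For $r/2\le u\le1$, we use the first disc up to $r/2$ and the second disc afterwards, and obtain $\dist_D(0,u)\le\log3+\log(4u/r)$. In both cases $e^{\dist_D(0,u)}-1\le12u/r$. By Lemma \ref{slit},
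\begin{equation}\label{growth}
\frac1r\gtrsim\frac\beta\alpha\cdot\frac{1+\log|f(u)|}u\qquad\text{whenever }0<u\le1\text{ and }|f(u)|\ge1 .
\end{equation}

If $L\le5d$, the choice $u=1$ gives $1/r\gtrsim L\beta/\alpha\asymp X$.

If $L>5d$, we use the factorization \eqref{E} with $\psi=\beta$, so that $E=1+if$. For $0<u\le1$, Lemma \ref{roots}(i) gives
\[
|1+w_ju|^2-u^2|1+w_j|^2=(1-u)(1+u+2u\Re w_j)\ge0 .
\]
If $k$ is even, there are $d$ factors and we use this bound for all of them. If $k$ is odd, there are $d+1$ factors, and by Lemma \ref{roots}(iv) one of them has $|w_j|\le d+1$. For that factor we use instead $|1+w_ju|\ge\frac12\ge|1+w_j|/(2d+4)$. In both cases,
\[
|E(u)|\ge\frac{u^d}{(2d+4)\sin\beta}\ge\frac{u^de^L}{10d+20}\ge\Big(\frac{ue^{L/d}}{30}\Big)^d .
\]
Take $u=120e^{-L/d}<1$. Then $|f(u)|\ge4^d-1\ge3^d$, and \eqref{growth} gives $1/r\gtrsim de^{L/d}\beta/\alpha\ge X$.

By \eqref{second}, we conclude that $1/(1-\rho)\gtrsim X^2/d$. It remains to show $1/(1-\rho)\gtrsim X$. For $L\le5d$ this is \eqref{first}. For $L>5d$ we have $X\ge d$, so $X^2/d\ge X$.

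\medskip\noindent\emph{Upper bound in \eqref{law}.}
Since $X\ge1$, it suffices to find $p\in\mathcal P_k$ with
\begin{equation}\label{goal}
-\log\rho(p,\psi)\gtrsim\min\{d/X^2,1/X\}\qquad(\alpha\le\psi\le\beta,\ \psi<\pi/2).
\end{equation}
If $d=1$, then $X\asymp1/\alpha$ and $p=1-z$ works. Let $d\ge3$. We take $p=f/f(0)$, with $f$ of degree at most $d$ from Lemma \ref{short} or Lemma \ref{long}. The equation $p=\pm i\tan\psi$ then reads $f=\pm i\nu$ with $\nu=f(0)\tan\psi$.

Let $\eta$ and $c$ be the constants of these lemmas. Fix an absolute constant $\beta_0\le\pi/4$ so small that, for all $\beta\le\beta_0$,
\[
2400\,L\tan\beta\le\eta^2\qquad\text{and}\qquad m_\beta:=\lfloor\log_2(c\cot\beta)\rfloor-1\in[L,2L].
\]

\emph{Case 1: $\beta\le\beta_0$ and $d\le2400L$.} Apply Lemma \ref{short} with $M^d=\eta^2/(d\tan\beta)$. Then $1\le M\le e^{L/d}$, so $dM\lesssim\Lambda$, and
\[
\frac1X\lesssim\frac{\tan\alpha}{\tan\beta}\cdot\frac{\eta^2}{4dM}\le\nu\le\frac{\eta^2}{dM}.
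\]
Hence $-\log\rho(p,\psi)\ge d\nu^2/8\gtrsim d/X^2$.

\emph{Case 2: $\beta\le\beta_0$ and $d>2400L$.} Here $X\asymp L\beta/\alpha$. Apply Lemma \ref{long}(b) with $m=m_\beta$, $\ell=576m$ and $q=\min\{d-m,\lceil\ell\beta/\alpha\rceil\}$. Then $q\ge\ell$, $\deg f\le d$ and $q\asymp\min\{d,X\}$. We have $2^{m-1}/\ell\le f(0)\le2^{m+1}/\ell$ and $c/4<2^m\tan\beta\le c/2$. Thus $1/X\lesssim\nu\le c/\ell$, and \eqref{goal} follows.

\emph{Case 3: $\beta>\beta_0$.} Here $X\asymp1/\alpha$. Apply Lemma \ref{long}(a) with $q=\min\{d,\lceil1/\alpha\rceil\}\asymp\min\{d,X\}$. Since $f(0)\ge1/2$, we have $\nu\ge\alpha/2\gtrsim1/X$, and \eqref{goal} follows again.
\end{proof}

\begin{rem}
For fixed $k$, Theorem \ref{thm3} says that the optimal number of iterations per digit has the order
\begin{equation}\label{fixedk}
(\beta/\alpha)^2\,\beta^{-2/d}.
\end{equation}
The exponent improves only when $k$ passes from an odd to an even value. The failure of one-step inertia found in \cite{PL1,PL2} is the first instance of this rule. With unlimited memory, the order is $(\beta/\alpha)\log(5/\beta)$. Reaching it within a constant factor requires $k+1$ to be of that same order, and this suffices.
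\end{rem}

\section{Applications}\label{Sec:App}

By Lemma \ref{rate}, the theorems apply to \eqref{DR} for any two subspaces. They also cover the bilinear case of two other schemes from \cite{IS}. Let $S$ be a real matrix whose nonzero singular values lie in $[s_{\min},s_{\max}]$, and consider
\begin{equation}\label{saddle}
\min_u\max_v\ \langle Su,v\rangle .
\end{equation}
Linear terms can be removed by a translation whenever a saddle point exists.

\subsection{Bilinear Saddle-Point Problem}

The operator $A(u,v)=(S^*v,-Su)$ of \eqref{saddle} is skew. Its resolvent $J_\lambda^A$ is of rotation type, with angles $\arctan(\lambda s)$, where $s$ runs over the nonzero singular values. Suppose that $\lambda s_{\max}\le1$ and put $\kappa=s_{\max}/s_{\min}$. By \eqref{fixedk}, the best worst-case number of iterations per digit over this class has the order
\[
\kappa^2(\lambda s_{\max})^{-2}\quad\text{for }k=0,1,\qquad\kappa^2(\lambda s_{\max})^{-2/3}\quad\text{for }k=2,3 .
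\]
Two-step inertia thus recovers much of the loss caused by a small proximal parameter. No amount of constant inertia recovers all of it, since the order $\kappa\log(5/(\lambda s_{\max}))$ cannot be beaten.

\subsection{Primal--Dual Hybrid Gradient Method}

For \eqref{saddle}, the method of \cite{CP} with $\tau\sigma\|S\|^2<1$ iterates the map
\[
u^+=u-\tau S^*v,\qquad v^+=v+\sigma S(2u^+-u).
\]
On the plane belonging to a singular value $s>0$, this map has trace $2(1-\tau\sigma s^2)$ and determinant $1-\tau\sigma s^2$. It is the identity on $\ker S\times\ker S^*$. It is therefore of rotation type, with angles $\arcsin(\sqrt{\tau\sigma}\,s)$, and Theorems \ref{thm1}, \ref{thm2} and \ref{thm3} apply with these angles.

\section{Numerical Illustrations}\label{Sec:Num}

Table \ref{tab} evaluates the formulas of Theorems \ref{thm1} and \ref{thm2} for Example \ref{lines}; no simulation is involved. The gain is $\log\rho_2/\log\rho_0$, the asymptotic factor by which Algorithm \ref{alg1} reduces the number of iterations.

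\begin{table}[H]
\caption{Optimal rates for two lines}\label{tab}
\centering
\begin{tabular}{ccccccc}
\toprule
$\tan\psi$ & $b$ & $\theta=-2\delta$ & $\rho_0=\rho_1$ & $\rho_2=\rho_3$ & gain & $\rho_\infty$\\
\midrule
$1/2$ & $1$ & $1/2$ & $0.894427$ & $0.7071$ & $3.1$ & $0.29$\\
$1/7$ & $1/2$ & $8/7$ & $0.989949$ & $0.8944$ & $11$ & $0.44$\\
$1/70$ & $1/5$ & $25/14$ & $0.999898$ & $0.9806$ & $192$ & $0.60$\\
$1/515$ & $1/10$ & $200/103$ & $0.999998$ & $0.9950$ & $2639$ & $0.68$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{Sec:Con}

On the example that motivates it, optimally tuned two-step inertia reduces the number of iterations per digit to the order of its cube root. Further terms improve the exponent only in pairs, and a logarithmic barrier remains with unlimited memory. These are asymptotic rates for linear problems. The tuning uses bounds on the angles, and we do not claim that the tuned parameters converge for every maximal monotone operator. The exact value of $\rho_k(\psi)$ for finite $k\ge4$ remains open.

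\end{document}
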